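\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\pc}[2]{\langle #1,#2\rangle}

\title{Optimal Multi-block Replica Placement in\\ Hierarchical Failure Domains in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicas that share a failure domain can be lost together. Mills, Chandrasekaran and Mittal model the domains of a data center by a tree with $n$ nodes whose leaves are servers of limited capacity. They ask for a placement of $m$ replicated blocks that lexicographically minimizes the damage done by single failure events. Their algorithm is polynomial only when the \emph{skew} $\delta$, the spread of the replication factors, is fixed: the exponent of $m$ in its running time is quadratic in $\delta$. We remove the dependence on the skew. For every tree, all capacities and all replication factors, we find an optimal placement deterministically in $(n+\hat\rho)^{1+o(1)}$ time, where $\hat\rho$ is the total number of replicas. This is almost linear in the combined size of the input and the output. For a single block with $\rho$ replicas, we improve their $O(n+\rho\log\rho)$ bound to $O(n)$.
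\end{abstract}

\section{Introduction}

Copies of a data block protect it only if they do not fail together. Servers share racks and racks share power and network equipment, so one event can disable many copies. A storage system should therefore spread each block over its hierarchy of failure domains.

Limited storage makes the blocks compete. Suppose that one rack has two servers of capacity one, another has four servers of capacity two, and two blocks need four replicas each. On its own, the first block would put two replicas on each rack. The second block would then lie entirely on one rack. It is safer to give each block one replica on the small rack and three on the large one.

Mills, Chandrasekaran and Mittal \cite{MCM} formalized this preference as a lexicographic objective on a tree with $n$ nodes. They solve the problem for one block of $\rho$ replicas in $O(n+\rho\log\rho)$ time. For $m$ blocks whose sizes are at most $\rho$ and differ by at most $\delta$, they give a dynamic program whose time bound has degree $(7\delta^2+6\delta)/4+3$ in $m$. They also announce $O(nm^2\rho^3)$ time for $\delta\le1$. They ask whether the problem is NP-hard, whether it is fixed-parameter tractable, and whether the exponent can be made $o(\delta^2)$. Their later paper \cite{MCM2} treats one block in multitrees, and Korupolu and Rajaraman \cite{KR} study different, adversarial and probabilistic objectives. We know of no later work devoted to the multi-block problem.

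General flow methods do apply to it. Korupolu, Plaxton and Rajaraman \cite{KPR} reduce hierarchical caching to minimum-cost flow, and Panda et al.\ \cite{PSLN} use flows for matchings with convex costs on laminar groups. A network of this kind, with one copy of the tree per block, turns our problem into that of finding a decreasingly minimal integer flow (see Section~\ref{s:load}). Frank and Murota \cite{FM} solve that problem in strongly polynomial time. Polynomial solvability is thus a short consequence of known results. However, the network has $\Theta(nm)$ arcs, and the objective has $\rho$ priority levels. Even a linear-time flow algorithm would need quadratic time on it.

\paragraph{Our Contributions:}
Let $\hat\rho$ be the total number of replicas. We prove the following.

\begin{theorem}\label{t:main}
For every tree with $n$ nodes, all leaf capacities and all replication factors, an optimal multi-block placement can be found, or infeasibility detected, deterministically in $(n+\hat\rho)^{1+o(1)}$ time.
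\end{theorem}

\begin{theorem}\label{t:single}
An optimal single-block placement in a tree with $n$ nodes can be found deterministically in $O(n)$ time.
\end{theorem}

Reading the tree and listing the replicas takes $\Omega(n+\hat\rho)$ time, so the exponent in Theorem~\ref{t:main} is best possible. To prove it, we first reduce the total capacity to $Q=O(n+\hat\rho)$. We then show that priority level $\theta\ge1$ can be settled on a network with $O(Q\log(n+Q)/\theta)$ arcs, whatever the depth of the tree. These sizes form a harmonic series.

We borrow several ideas. Settling one level at a time while confining flows to intervals of length one follows \cite{FM}. The greedy step in Section~\ref{s:cover} is that of Gale and Ryser \cite{Gale,Ryser}. The capacity reduction is a proximity argument in the style of \cite{HS}, and heavy paths come from \cite{ST}. The small networks are solved by almost-linear-time minimum-cost flow \cite{CKL,BCK}.

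\paragraph{Roadmap:}
Section~\ref{s:model} states the problems and the facts about flows that we use. Section~\ref{s:single} proves Theorem~\ref{t:single}, and Section~\ref{s:multi}, which is independent of it, proves Theorem~\ref{t:main}. Section~\ref{s:future} lists open questions.

\section{Modeling}\label{s:model}

The failure model is a tree with $n\ge2$ nodes and root $r$. We write $p(u)$ for the parent of $u$, $\ch(u)$ for its children and $L_u$ for the leaves of its subtree. A node counts as its own ancestor and descendant. Each leaf $\ell$ has an integer capacity $c(\ell)\ge0$.

\begin{definition}[failure aggregate \cite{MCM}]
A \emph{multi-placement} is a tuple $\MP=(P_1,\dots,P_m)$ of sets of leaves such that the \emph{load} of each leaf $\ell$, the number of sets containing it, is at most $c(\ell)$. The \emph{failure number} of $u$ for block $i$ is $f(u,P_i)=|P_i\cap L_u|$. The \emph{failure aggregate} lists, in decreasing order of $t$, the number of pairs $(u,i)$ with failure number $t$.
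\end{definition}

\begin{problem}[Optimal Multi-block Placement]
Given integers $\rho_1\ge\dots\ge\rho_m\ge1$, find a multi-placement with $|P_i|=\rho_i$ for all $i$ whose failure aggregate is lexicographically least. The \emph{single-block} problem is the case $m=1$.
\end{problem}

We may assume $c(\ell)\le m$. Put $\rho=\rho_1$, $\hat\rho=\sum_i\rho_i$, and
\[
W(u)=\sum_{\ell\in L_u}c(\ell),\qquad Q=W(r),\qquad D_u(k)=\sum_{\ell\in L_u}\min\{k,c(\ell)\},\qquad R(k)=\sum_{i\le k}\rho_i .
\]
With $x^+=\max\{x,0\}$, let
\[
E_t(\MP)=\sum_{u\ne r}\sum_i\bigl(f(u,P_i)-t\bigr)^+ .
\]
The root's contribution to the aggregate is fixed. The number of other pairs with failure number $t\ge1$ is $E_{t-1}-2E_t+E_{t+1}$. Hence $\MP$ is optimal exactly when it lexicographically minimizes $(E_{\rho-1},\dots,E_0)$. Running times refer to a RAM with words of logarithmic length.

In a \emph{convex network}, vertices have integer supplies. Each arc has an interval of allowed flows, with integer or infinite ends, and a nonnegative convex piecewise linear cost. The cost has integer breakpoints and takes integer values at integers. Under a potential $\pi$, the \emph{tension} of an arc is $\pi(\text{head})-\pi(\text{tail})$. It is \emph{admissible} for a flow if it is a subgradient of the arc's cost at that flow, the cost being $+\infty$ outside the allowed interval.

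We use the standard duality for such networks \cite{Rock}. A feasible network has an integer optimal flow. A feasible flow is optimal if and only if some potential makes all tensions admissible. Such a potential is called \emph{optimal}, and it serves for every optimal flow. Optimal potentials are described by difference constraints with integer bounds. So there is a pointwise least nonnegative one, and it is integral. We call it the \emph{least potential}.

\begin{lemma}\label{l:flow}
Suppose that a feasible convex network has $M\le N^{O(1)}$ vertices and arcs, that its finite data are bounded by $N^{O(1)}$, and that each cost can be evaluated in $\log^{O(1)}N$ time. Then an integer optimal flow and the least potential can be found deterministically in $MN^{o(1)}$ time.
\end{lemma}

Appendix~\ref{a:flow} derives this routine consequence of \cite{BCK}.

\section{Solving Single-block Placement in Linear Time}\label{s:single}

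As in \cite{MCM}, we compute at each node optimal placements of two consecutive sizes. The saving comes from storing the difference of their costs as a word no longer than the height of the node.

For the analysis, let $B=n+1$ and give a placement $P$ the cost $\sum_uB^{f(u,P)}$. This orders placements as the aggregate does. Let $F_u(s)$ be the least cost of placing $s$ replicas in the subtree of $u$, and let $\Delta_u(s)=F_u(s+1)-F_u(s)$ for $0\le s<W(u)$. Let $h(u)$ be the number of nodes on a longest downward path from $u$.

\begin{lemma}\label{l:word}
We have $\Delta_u(s)=(B-1)\sum_iB^{s_i}$ for a nonincreasing word $s_1s_2\cdots$ of length at most $h(u)$ with $s_1=s$.
\end{lemma}

\begin{proof}
Since $h(u)<B$, numbers of this form compare as their words do lexicographically, a proper prefix being smaller. The claim is clear at a leaf. If it holds at the children $v$ of $u$, then each $\Delta_v$ is increasing. Thus $F_u(s)-B^s-\sum_vF_v(0)$ is the sum of the $s$ smallest numbers $\Delta_v(s')$. The word of $\Delta_u(s)$ is therefore $s$ followed by the word of the next smallest $\Delta_v(s')$, for which $s'\le s$.
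\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:single}]
The case $\rho\ge W(r)$ is trivial. For $s<W(u)$, the call $\textsc{Place}(u,s)$ marks an optimal set of $s$ leaves. It returns a spare leaf that extends this set to an optimal set of size $s+1$, and the word of $\Delta_u(s)$ as a linked list. A leaf returns itself and the word $0$.

At an internal node, find the largest integer $\lambda$ with $\sigma:=\sum_{v\in\ch(u)}\min\{W(v),\lambda\}\le s$. Repeated median selection among the $W(v)$ does this in $O(|\ch(u)|)$ time. Fill the children with $W(v)\le\lambda$, and call $\textsc{Place}(v,\lambda)$ on the others. Mark the spare leaves belonging to the $s-\sigma$ smallest words. Return the spare leaf of the next word, and that word with $s$ prepended. This is correct by the proof of Lemma~\ref{l:word}, because exactly $\sigma$ of the numbers $\Delta_v(s')$ have $s'<\lambda$.

To select among the words, apply linear-time selection to their first letters, then to the second letters of those tied with the selected one, and so on. Stop when one word remains or all remaining words have ended. Every pass involves at least two words, so the work on the tallest child's word can be charged to the others. The time is $O(1+\sum h(v))$, summed over all children but one tallest child. Following tallest children downward from these $v$ gives paths that are disjoint over the whole tree. The total time is therefore $O(n)$.
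\end{proof}

\section{Solving Multi-block Placement for Arbitrary Skew}\label{s:multi}

We first replace multi-placements by functions that ignore the names of the blocks (Section~\ref{s:cover}) and reduce the total capacity (Section~\ref{s:load}). We then give an exact algorithm (Section~\ref{s:alg}) and compress its networks (Section~\ref{s:fast}).

Give each internal node other than $r$ a \emph{heavy} child with the most leaves below it. All other children, including those of $r$, are \emph{light}. This divides the nodes other than $r$ into \emph{heavy paths}, each running from a light node to a leaf. Let $\tp(u)$ be the first node of the path containing $u$. Every leaf has $O(\log n)$ light ancestors, so
\begin{equation}\label{e:heavy}
\sum_{v\text{ light}}W(v)=O(Q\log n).
\end{equation}

\subsection{The Covering Property of Multi-placements}\label{s:cover}

A \emph{profile} is a nondecreasing concave function $A:\{0,\dots,m\}\to\mathbb Z$ with $A(0)=0$. The profile of a nonnegative integer vector $y$ maps $k$ to the sum of its $k$ largest entries.

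Let $Y$ be an integer function on a subset of $\{0,\dots,m\}$, with $Y(0)=0$. For integers $t\ge0$ put
\[
e_t(Y)=\max_k\,(Y(k)-kt),\qquad \widehat Y(i)=\min_{t\ge0}\,(e_t(Y)+it).
\]
Then $\widehat Y$ is a profile, $\widehat Y\ge Y$, and $e_t(\widehat Y)=e_t(Y)$. A profile $G$ satisfies $\widehat G=G$: take $t=G(i+1)-G(i)$, or $t=0$ if $i=m$. Hence $\widehat Y$ is the least profile above $Y$. If $A$ is the profile of $y$, then $e_t(A)=\sum_i(y_i-t)^+$.

A \emph{greedy step of size $b$} subtracts one from the $b$ largest entries of $y$, or from all positive entries if there are fewer.

\begin{lemma}\label{l:greedy}
Let $G$ be a profile, and let the profile $A$ of $y$ satisfy $A(k)\le G(k)+\min\{k,b\}$ for all $k$. After a greedy step of size $b$, the profile of $y$ is at most $G$.
\end{lemma}

\begin{proof}
Let $A'$ be the new profile. If exactly $k$ entries of $y$ exceeded $t\ge0$, then $e_t(A')=A(k)-kt-\min\{k,b\}\le e_t(G)$. Thus $A'=\widehat{A'}\le\widehat G=G$.
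\end{proof}

\begin{definition}[cover]
A \emph{cover} assigns a profile $A_u$ to each node so that $A_r\ge R$, $A_u\le\sum_{v\in\ch(u)}A_v$ at internal nodes, and $A_\ell\le D_\ell$ at leaves.
\end{definition}

The profiles of the vectors $(f(u,P_i))_i$ of a solution form a cover. The next lemma gives the converse.

\begin{lemma}\label{l:cover}
For every cover there is a multi-placement $\MP$ with the prescribed sizes and $E_t(\MP)\le\sum_{u\ne r}e_t(A_u)$ for all $t$. Given the positive increments of $A_v$ for the light nodes $v$ only, it can be built in $(n+Q)\log^{O(1)}(n+Q)$ time.
\end{lemma}

\begin{proof}
We pass vectors down the tree, starting with $(\rho_i)_i$, so that node $u$ receives a vector of profile at most $A_u$. For a light child $v$ of $u$, write $A_v(k)=\sum_{t\ge1}\min\{k,b_t\}$, where $b_t$ counts the increments of $A_v$ that are at least $t$. Apply greedy steps of sizes $b_1,b_2,\dots$ to the vector at $u$, and pass the removed units to $v$. Their profile is at most $A_v$.

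By Lemma~\ref{l:greedy}, what remains after all light children are served fits under the profile of the heavy child, which receives it. At the root nothing remains. A leaf $\ell$ receives a vector of profile at most $D_\ell$, which is a $0/1$ vector with at most $c(\ell)$ ones.

Store the positive entries of each vector in a heap. Since $A_v\le D_v\le W(v)$, the time bound follows from \eqref{e:heavy}.
\end{proof}

Taking $A_u=D_u$ recovers the Gale--Ryser criterion: the instance is feasible if and only if $R\le D_r$. From now on we assume that it is.

\subsection{The Bounded Load Property for Optimal Multi-placements}\label{s:load}

Define a \emph{half instance} as follows. Its capacities are $c'=\lfloor c/2\rfloor$. Put $\sigma_i=\rho_{2i-1}$ for $i\le\lceil m/2\rceil$. Its sizes form a vector $\sigma'\le\sigma$ of maximum sum among those feasible for $c'$.

To find $\sigma'$, apply to $\sigma$ a greedy step of size $c'(\ell)$ for each leaf $\ell$, and let $\sigma'$ be the part removed. Indeed, if $z\le\sigma$ is feasible, then Lemma~\ref{l:greedy} shows that the profile of the remainder is at most that of $\sigma-z$.

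\begin{lemma}\label{l:half}
Let $x(\ell)$ be the loads of an optimal solution of the half instance. Some optimal solution of the original instance has load at most $2x(\ell)+1$ at every leaf $\ell$.
\end{lemma}

\begin{proof}
Make $m$ even by adding an empty block if necessary. Form a network with a downward-directed copy of the tree for each block, fed at its root. Join every copy of leaf $\ell$ by an arc of capacity one to a sink $\ell$, which absorbs at most $c(\ell)$. A tree arc carrying $k$ units costs $(nm+1)^k$, interpolated linearly between integers. Integer flows are multi-placements, and the cheapest ones are the optimal ones.

Let $F$ give blocks $2i-1$ and $2i$ each a copy of block $i$ of the half solution. Averaging these pairs turns any flow with capacities $2c'$ into a fractional flow with capacities $c'$ and at most half the cost. Integrality of flows gives two facts.
\begin{enumerate}
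\item[(a)] $F$ is cheapest for its block sizes under the capacities $2c'$.
\item[(b)] If block $b$ has fewer than $\rho_b$ replicas in $F$, then its size cannot be raised under the capacities $2c'$ while the other sizes stay fixed. Otherwise $\sigma'$ would not have maximum sum.
\end{enumerate}

Let $F^*$ be an optimal integer flow of the original instance that is nearest to $F$ in the $\ell_1$ norm. Suppose that its load at $\ell$ is at least $2x(\ell)+2$. Then $2c'(\ell)\ge2x(\ell)+2$ too. Decompose $F^*-F$ into unit paths and cycles that agree with it in sign. Some path $Z$ ends at sink $\ell$, and $F+Z$ respects the capacities $2c'$.

By (b), $Z$ does not start at a root. It therefore starts at a sink whose load is smaller in $F^*$ than in $F$, so $F^*-Z$ is feasible for the original instance. Convexity gives
\[
\operatorname{cost}(F+Z)+\operatorname{cost}(F^*-Z)\le\operatorname{cost}(F)+\operatorname{cost}(F^*).
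\]
By (a), $F^*-Z$ is optimal. It is nearer to $F$, a contradiction.
\end{proof}

\subsection{An Exact Algorithm for Arbitrary Skew}\label{s:alg}

The algorithm runs in rounds $\theta=\rho-1,\dots,0$, and round $\theta$ settles $E_\theta$. Its variable $Y_u(k)$ stands for the sum of the $k$ largest failure numbers at $u$. Once several of these numbers are known to lie in one interval $[t,t+1]$, we stop distinguishing them below $u$.

An extra index $m+1$ collects unused capacity; set $D_u(m+1)=W(u)$ and $R(m+1)=Q$. For the analysis, fix an optimal multi-placement, with values $E^*_t$ and profiles $Y^*_u$, and put $Y^*_u(m+1)=W(u)$.

\subsubsection{States and Their Networks}

\begin{definition}[state]
A \emph{state} for round $\theta$ gives each node $u$ a set $K_u\subseteq\{0,\dots,m+1\}$ of \emph{live} indices, a set $S_u\subseteq K_u\cap[1,m]$ of \emph{closed} indices, and a \emph{boundary} $a(u)\in K_u\cap[0,m]$. At the root all indices are live and $a(r)=m$. If $u$ has parent $p$, then $K_u\subseteq K_p$, $S_u\subseteq S_p$ and $a(u)\le a(p)$.

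Each pair $j<k$ of consecutive elements of $K_p$ defines a \emph{piece} $\pc uk$, with interval $(j,k]$ and width $w=k-j$. The piece is
\begin{itemize}
\item \emph{frozen} if $k\le a(u)$, and \emph{free} otherwise;
\item an \emph{entry} if $a(u)<k\le a(p)$;
\item \emph{active} if $k\le m$ and either $\theta\ge1$ and $k\theta<W(\tp(u))$, or $\theta=0$ and $j<W(\tp(u))$.
\end{itemize}
Every frozen piece is active. It has a \emph{level} $t>\theta$ and a \emph{range}, which is an integer interval contained in $[tw,(t+1)w]$. The levels at a node are nonincreasing in $k$. Finally:
\begin{enumerate}
\item[(S1)] If $k\in K_p\setminus K_u$, then $0<k<a(u)$, and the two pieces of $u$ meeting at $k$ have the same level.
\item[(S2)] If $k\in K_u$ and $0<k\le a(u)$, then $k\in S_p$.
\item[(S3)] If $k\in S_p$ and $k>a(u)$, then $k\in S_u$.
\end{enumerate}
\end{definition}

By (S1), if $\pc uk$ is free, then every descendant of $u$ has a free piece with the same interval.

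A \emph{feasible point} consists of $Y_r=R$ and integers $Y_u(k)$ for $u\ne r$ and $k\in K_{p(u)}$, with $Y_u(0)=0$ and $Y_u(m+1)=W(u)$. The \emph{value} of a piece is $y=Y_u(k)-Y_u(j)$; it may be negative. We require the following.
\begin{itemize}
\item For $k\in K_u$, the \emph{slack} $s_u(k)=\sum_{v\in\ch(u)}Y_v(k)-Y_u(k)$ is nonnegative, and it is zero if $k\in S_u$. At a leaf the sum is replaced by $D_u(k)$.
\item The value of each frozen piece lies in its range.
\item Each active entry has $y\le(\theta+1)w$.
\item If $\theta=0$, each inactive piece with $k\le m$ has $y=0$.
\end{itemize}
For $t\ge\theta$ define
\[
\Phi_t(Y)=\sum_{\text{frozen, level}\ \ge t}(y-tw),\qquad\text{and let}\qquad \Gamma(Y)=\sum_{\text{free, active}}(y-\theta w)^+ .
\]

\begin{lemma}\label{l:sound}
Every feasible point $Y$ yields a cover with $\sum_{u\ne r}e_t(A_u)\le\Phi_t(Y)$ for $t>\theta$, and $\sum_{u\ne r}e_\theta(A_u)\le\Phi_\theta(Y)+\Gamma(Y)$.
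\end{lemma}

\begin{proof}
Ignore the index $m+1$. We first show that the profiles $\widehat Y_u$ form a cover. Let $G=\sum_{v\in\ch(u)}\widehat Y_v$, or $G=D_u$ at a leaf. Then $G\ge Y_u$ on $K_u$. For $k\in K_{p(u)}\setminus K_u$, let $j<k<j'$ be the nearest elements of $K_u$. By (S1) the pieces between them have a common level $t$, so
\[
Y_u(k)\le\min\{G(j)+(t+1)(k-j),\ G(j')-t(j'-k)\}.
\]
By concavity, $G(k)$ is at least the first term if $G(k+1)-G(k)\ge t+1$, and at least the second otherwise. Thus $G\ge Y_u$, and so $G\ge\widehat Y_u$. In particular $Y_u\le D_u\le W(u)$.

For $u\ne r$ and $t>\theta$, let $\varepsilon_u(t)$ be the sum of $(y-tw)^+$ over the frozen pieces of $u$. Set $A_r=R$ and
\begin{equation}\label{e:A}
A_u(i)=\min\Bigl\{\widehat Y_u(i),\ \min_{t>\theta}\,(\varepsilon_u(t)+it)\Bigr\}.
\end{equation}
These are profiles. The first asserted bound holds because $e_t(A_u)\le\varepsilon_u(t)$. For the second, note that $e_\theta(A_u)\le\max_k(Y_u(k)-k\theta)$. This maximum is attained at $0$ or at the end of an active piece, so it is at most the sum of $(y-\theta w)^+$ over the active pieces of $u$.

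It remains to check the cover inequality at an internal node $u$. Write $a=a(u)$, and now let $G=\sum_{v\in\ch(u)}A_v$. Take $k\in K_u$ with $0<k\le a$, a child $v$, and $t>\theta$. If $\pc vk$ is inactive, then $Y_v(k)\le W(v)\le kt$. Otherwise every piece of $v$ up to $k$ is frozen or an active entry, so $Y_v(k)-kt\le\varepsilon_v(t)$. Hence $A_v(k)\ge Y_v(k)$, and
\begin{equation}\label{e:G}
G(k)\ge Y_u(k)\qquad\text{for }k\in K_u,\ k\le a.
\end{equation}
This settles the root. For $u\ne r$ we have $\varepsilon_u(\theta+1)=Y_u(a)-(\theta+1)a$. So $G(i)\ge A_u(i)$ whenever
\begin{equation}\label{e:line}
G(i)\ge G(a)+(\theta+1)(i-a).
\end{equation}

\emph{Case 1: $i\ge a$.} If $A_v(i)=\widehat Y_v(i)$ for every child, then $G(i)\ge\widehat Y_u(i)\ge A_u(i)$. Otherwise some child has $A_v(i)=\varepsilon_v(t)+it\ge A_v(a)+(\theta+1)(i-a)$. The other profiles are nondecreasing, so \eqref{e:line} holds.

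\emph{Case 2: $i<a$.} Let $t=G(i+1)-G(i)$. If $t\le\theta$, concavity gives \eqref{e:line}. Otherwise let $k$ be the end of the last piece of $u$ of level at least $t$, or $0$ if there is none. By (S1), $k\in K_u$. Concavity and \eqref{e:G} give $G(i)-it\ge G(k)-kt\ge Y_u(k)-kt=\varepsilon_u(t)$, so $G(i)\ge A_u(i)$.
\end{proof}

Minimizing $\Gamma$ is a convex network problem. Create a vertex $(u,k)$ for each $k\in K_u\setminus\{0\}$. It represents the interval $(j,k]$, where $j$ precedes $k$ in $K_u$. Write $k^+$ for the successor of $k$ in $K_u$. There are two kinds of arcs.
\begin{itemize}
\item The piece $\pc uk$ is an arc into $(p(u),k)$ from the vertex of $u$ whose interval contains $k$. It carries $y$, and its cost is its term in $\Gamma$, if it has one.
\item Each $k\in K_u\cap[1,m]$ that is not closed gives a \emph{slack arc} from $(u,k)$ to $(u,k^+)$. It carries $s_u(k)\ge0$ at no cost.
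\end{itemize}
A leaf vertex supplies $D_\ell(k)-D_\ell(j)$, and a root vertex demands $R(k)-R(j)$. Conservation at $(u,k)$ is the difference of the equations defining $s_u(k)$ and $s_u(j)$. Thus integer flows and feasible points coincide.

\subsubsection{Update Phase}

We maintain two invariants at the start of round $\theta$.
\begin{enumerate}
\item[(I1)] $Y^*$ is a feasible point.
\item[(I2)] For each $t>\theta$, the total value of the pieces of level $t$ is the same at all feasible points.
\end{enumerate}
Initially all indices are live, $a(u)=0$ for $u\ne r$, and every $S_u$ equals $\{k\in[1,m]:D_r(k)=R(k)\}$. Then (I1) holds because $\sum_us_u(k)=D_r(k)-R(k)$, and (I2) is vacuous.

\begin{lemma}\label{l:opt}
Under (I1) and (I2), $Y^*$ minimizes $\Gamma$. If $\theta=0$, then Lemmas~\ref{l:sound} and~\ref{l:cover} turn any minimizer of $\Gamma$ into an optimal multi-placement.
\end{lemma}

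\begin{proof}
The increments of $Y_u^*$ are the sorted failure numbers at $u$. Hence $\Phi_t(Y^*)\le E_t^*$ for $t>\theta$, and $\Phi_\theta(Y^*)+\Gamma(Y^*)\le E^*_\theta$. By (I2) all the $\Phi_t$ are constant. A feasible point $Y$ therefore yields a multi-placement $\MP$ with $E_t(\MP)\le E^*_t$ for $t>\theta$ and
\[
E_\theta(\MP)\le E^*_\theta+\Gamma(Y)-\Gamma(Y^*).
\]
Both claims follow from the lexicographic optimality of $E^*$.
\end{proof}

Now let $\theta\ge1$, and let $\pi$ be the least potential. Write $\tau(u,k)$ for the tension of $\pc uk$, and define the \emph{gap} $\gamma_u(k)=\pi(u,k)-\pi(u,k^+)$. If $k$ is not closed at $u$, the gap is nonnegative, and a positive gap forces $s_u(k)=0$ at $Y^*$. For live $k$ with $a(u)<k\le m$,
\begin{equation}\label{e:gap}
\gamma_{p(u)}(k)=\gamma_u(k)+\tau(u,k)-\tau(u,k^+).
\end{equation}

Free pieces have nonnegative tension. It is zero for inactive pieces and at most one for pieces that are not entries. For $k\le m$, let $\mu(u,k)$ be the mean value $y/w$ of the piece at $Y^*$. It is nonincreasing in $k$, and for a fixed interval it does not increase from parent to child. A free piece with $k\le m$ satisfies
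\begin{equation}\label{e:mu}
\begin{aligned}
\tau=0&\ \Rightarrow\ \mu\le\theta, &\qquad \tau\ge1&\ \Rightarrow\ \mu\ge\theta,\\
\tau\ge2&\ \Rightarrow\ \mu=\theta+1, & \text{active}&\ \Rightarrow\ \mu\le\theta+1.
\end{aligned}
\end{equation}
For active pieces, the first three implications express admissibility. An inactive piece has $\mu\le Y^*_u(k)/k\le\theta$. The last implication holds because some ancestor has an active entry with the same interval.

The next lemma is the reason for choosing the least potential.

\begin{lemma}\label{l:mono}
If $k\in K_u\setminus S_u$ and $a(u)<k\le m$, then $\tau(u,k)\ge\tau(u,k^+)$.
\end{lemma}

\begin{proof}
Suppose not. Then $\pc u{k^+}$ is active, and hence so is $\pc uk$. By (S3) and \eqref{e:gap}, $\gamma_u(k)>0$. If $\tau(u,k)=0$, then both pieces have mean $\theta$, by \eqref{e:mu} and the monotonicity of $\mu$. Otherwise $\tau(u,k^+)\ge2$, and both are entries of mean $\theta+1$. In either case the tension $\tau(u,k)+1$ is admissible for $\pc uk$ at $Y^*$. Moreover $Y^*_u$ is affine on $[j,k^+]$, where $j$ precedes $k$.

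Let $X$ consist of the descendants $v$ of $u$ such that the gap at $k$ is positive all along the path from $u$ to $v$. Suppose that $v\in X$ and that $Y^*_v$ is affine on $[j,k^+]$. The slack of $Y^*$ at $v$ is then concave and nonnegative on this interval, and it vanishes at the interior point $k$. So it vanishes throughout. In particular $s_v(j)=0$, and the profiles of the children of $v$ are affine on the interval, since they are concave and their sum is affine. By induction this holds for every $v\in X$.

Lower $\pi(v,k)$ by one for all $v\in X$. Potentials and gaps at $k$ stay nonnegative. The slack arcs entering and leaving these vertices carry no flow, so their tensions stay admissible. We have already checked $\pc uk$.

The only other tensions that change belong to pieces $\pc{v'}k$, where $v'\notin X$ is a child of a node in $X$. Here $\gamma_{v'}(k)=0$, so \eqref{e:gap} gives $\tau(v',k)=1$ and $\tau(v',k^+)=0$. Thus $\mu(v',k)=\mu(v',k^+)\le\theta$, and the new tension $0$ is admissible. This contradicts the choice of $\pi$.
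\end{proof}

The state for round $\theta-1$ is obtained as follows.
\begin{enumerate}
\item \emph{Close.} Let $S'_u=S_u\cup\{k\in K_u\cap[1,m]:\gamma_u(k)>0\}$.
\item \emph{Advance.} Let $a'(u)$ be the maximum of $a(u)$ and all $k$ such that some descendant $v$ of $u$ has a free piece $\pc vk$ of positive tension.
\item \emph{Merge.} Whenever $a(u)<k<a'(u)$ and $k\notin S'_u$, remove $k$ from the live sets of all descendants of $u$.
\item \emph{Freeze.} Give each newly frozen piece level $\theta$. Its range is $\{\theta w\}$, $[\theta w,(\theta+1)w]$ or $\{(\theta+1)w\}$, according as its tension is $0$, $1$ or larger. Reduce the range of an old frozen piece to its upper end if its tension is positive, and to its lower end if its tension is negative.
\end{enumerate}
Between rounds we also allow ranges to be shrunk in any way that preserves the feasible points.

\begin{lemma}\label{l:update}
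The update produces a state for round $\theta-1$ that satisfies (I1) and (I2).
\end{lemma}

\begin{proof}
\emph{The result is a state.} Let $u$ have parent $p$. We have $S'_u\subseteq S'_p$, by (S2) for indices up to $a(u)$, and by Lemma~\ref{l:mono} and \eqref{e:gap} for larger ones. Consequently an index removed at a node is not closed there and has gap zero. So $\pi$ is well defined on merged vertices, and merged pieces have a common tension. Indices removed at $p$ exceed $a(p)$, so old frozen pieces are not merged and old boundaries stay live.

Suppose that $k=a'(u)>a(u)$. Some descendant $v$ of $u$ has $\tau(v,k)>0=\tau(v,k^+)$. Either $k\in S_v$, or \eqref{e:gap} gives $\gamma_{p(v)}(k)>0$. In both cases $k\in S'_{p(v)}\subseteq S'_p$. Thus $a'(u)$ stays live at $u$ and satisfies (S2). Live indices strictly between $a(u)$ and $a'(u)$ are closed, so they satisfy (S2) too.

An index removed at $u$ but not at $p$ lies between two pieces of level $\theta$, which gives (S1). If $k>a'(u)$, then $\tau(u,k)=\tau(u,k^+)=0$, so $\gamma_u(k)=\gamma_p(k)$, which gives (S3). Clearly $a'(u)\le a'(p)$. Newly frozen pieces are active because pieces of positive tension are.

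\emph{Invariant (I1).} By Lemma~\ref{l:opt}, all tensions are admissible at $Y^*$. So $Y^*$ respects the newly closed indices and the reduced ranges. For $a(u)<k\le a'(u)$, take $v$ as above. Then $\mu(u,k)\ge\mu(v,a'(u))\ge\theta$. With \eqref{e:mu}, this puts the newly frozen pieces in their ranges. Pieces with $k\le m$ that stay free have tension zero and mean at most $\theta$, which is the new bound for entries. Merging preserves these bounds on means. Finally, at most $W(u)$ blocks use the subtree of $u$, so the inactive pieces of round $0$ with $k\le m$ have value zero.

\emph{Invariant (I2).} Fix $t\ge\theta$, and let $\pi_t$ be the potential used in round $t$. Closed indices stay closed and live. Hence every index that was live at a node in round $t$, and is now removed or not closed there, had gap zero under $\pi_t$. So $\pi_t$ is a potential on the new network, and it gives all slack arcs tension zero.

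Pieces that were free after round $t$, and unions of such pieces, also have tension zero under $\pi_t$. A piece of level above $t$ has tension zero or a fixed value. A piece of level $t$ has tension one or a fixed value. The sum of tension times flow over all arcs depends only on $\pi_t$ and the supplies. Therefore the total value at level $t$ is constant.
\end{proof}

Running the update for $\theta=\rho-1,\dots,1$ and then minimizing $\Gamma$ in round $0$ thus solves the problem.

\subsection{Compressing to Achieve Almost-Linear Time}\label{s:fast}

The networks above can have $\Theta(nm)$ arcs, so we never build them. Put $N=n+Q$ and
\[
M=\frac{Q\log N}{\max\{\theta,1\}} .
\]
Call $k$ \emph{active on} the heavy path starting at $v$ if $\pc vk$ is active. Only frozen pieces merge along a path, so a piece on the path is active exactly when its index is. The path has at most $W(v)/\max\{\theta,1\}$ active indices. By \eqref{e:heavy} there are $O(M)$ pairs of a path and an index active on it.

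\begin{lemma}\label{l:small}
The network of round $\theta$ reduces to a convex network of size $O(M)$ that contains the active pieces of all light nodes as arcs. Its optimal flows extend to optimal flows of the original. For $\theta\ge1$, its least potential is the restriction of $\pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: inactive pieces.} Let $\theta\ge1$. Inactive pieces have no costs or bounds, so we contract them. If $\pc uk$ is inactive, a slack arc leaving $(u,k)$ becomes parallel to the slack arc leaving $(g,k)$. Here $g$ is the lowest ancestor at which $k$ is active, or the root if there is none. The latter arc exists by (S3), so we delete the former.

Let $k_0=\min\{m+1,\lceil Q/\theta\rceil\}$. The root vertices beyond $k_0$ now meet only the root's slack arcs with $k\ge k_0$. These carry the fixed flows $D_r(k)-R(k)$, which are positive by the initial choice of $S_r$. Their gaps are therefore zero. Delete these vertices and add their net supply to $(r,k_0)$. This does not affect the least potential elsewhere.

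If $\theta=0$, instead contract the pieces ending at $m+1$ and delete the other inactive pieces, whose values are zero. Let $k$ be the last active index of a path. At each node of the path, the slack arcs from $k$ onward are in series. Replace them by one slack arc to the vertex of index $m+1$, or delete them if one of these indices is closed. By (S3), an index beyond $k$ is closed on the whole path or nowhere on it.

\emph{Step 2: slack arcs.} Fix a path and an active index $k$. By (S2), at most one node with $k\le a(u)$ has a slack arc at $k$. Keep that arc. The nodes at which $k$ is live and $k>a(u)$ form a final segment of the path. By (S3), all or none of them have a slack arc at $k$. Keep these arcs at the first and last nodes of the segment, and at nodes having a light child $v$ with $\pc vk$ active. Delete the rest. In total $O(M)$ slack arcs remain.

The network stays feasible. The flow on a deleted arc can be rerouted through the arc at the first node of its segment, because the intervening pieces have no bounds.

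Take the least potential of the reduced network. We claim that every deleted arc has a nonnegative gap under it. Consider the stretch of the segment between two consecutive kept arcs. Its pieces ending at $k$ or $k^+$ are free and are not entries, so their tensions are $0$ or $1$. (If $k^+$ is inactive, its tensions count as $0$.)

If $k^+$ is active, an interior vertex $(u,k^+)$ of the stretch meets no arc except its two pieces on the path. Indeed, no light child of $u$ is active at $k$, hence none is active at $k^+$, and no kept slack arc meets this vertex. Its supply is nonnegative, so the values of these pieces do not increase downward. If a tension $0$ stood directly above a tension $1$, both values would equal $\theta w$. We could then exchange the two tensions and lower the potential between them. So along $k^+$ all tensions $1$ precede all tensions $0$.

By \eqref{e:gap}, the gap at $k$ is therefore first nondecreasing and then nonincreasing down the stretch. It is nonnegative at both ends, which proves the claim. Hence the potential and the optimal flows of the reduced network are optimal for the network before this step. Every optimal potential of that network is then optimal for the reduced one, so the least potentials agree.

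\emph{Step 3: chains.} Call a vertex \emph{key} if it is
\begin{itemize}
\item a vertex of the root or of a leaf;
\item an end of a kept slack arc, of an active entry, or of an active piece of a light node;
\item the head of the first inactive piece of a light node that has an active piece; or
\item the tail of several pieces.
\end{itemize}
An index ceases to be live at most once on a path, and it has at most one entry there. So there are $O(M)$ key vertices, of total degree $O(M)$. The other vertices lie inside \emph{chains} of pieces in series. The pieces of a chain have the same interval $(j,k]$, and they are all frozen or all free.

Put $d_u=D_u(k)-D_u(j)$ and use $\xi=y-d_u$ as the flow variable of each piece. This removes all supplies except those at the root, so $\xi$ is constant along a chain. Replace each chain by a single arc. Its bounds are the intersection of the bounds on $\xi$, and a free chain has cost
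\begin{equation}\label{e:chain}
\sum_{u\text{ on the chain}}(\xi+d_u-\theta w)^+ .
\end{equation}
The admissible tensions of this arc are the sums of admissible tensions of its pieces. Nonnegative potentials at its ends extend to nonnegative ones inside. On a free chain all tensions are nonnegative, and on a frozen chain the whole tension can be put on one piece that is at its bound. Thus the least potentials agree on key vertices.
\end{proof}

The exchange used in Step 2 also determines $\pi$ inside a free chain that is not a single entry. If the chain has tension $\tau$, its top $\tau$ pieces have tension $1$ and the others have tension $0$.

\begin{lemma}\label{l:time}
A feasible instance of total capacity $Q$ can be solved deterministically in $(n+Q)^{1+o(1)}$ time.
\end{lemma}

\begin{proof}
We omit polylogarithmic factors in $N$ when describing the bookkeeping.

\emph{Preprocessing.} Sort the heavy paths by the capacity $W$ of their first nodes, so that a round visits only paths with an active index. For each path, represent every leaf below its first node by a point. The coordinates are the leaf's capacity and the position of its lowest ancestor on the path. Then $D_u(k)$, and its sum over a stretch of the path, are combinations of a constant number of weighted orthogonal range sums. There are $O(n\log n)$ points in all, and range trees answer these queries in polylogarithmic time. Since $d_u$ is monotone along a path, a binary search evaluates \eqref{e:chain}.

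\emph{Storing a state.} The root's data are stored explicitly. On a path, each of the conditions $k\in K_u$, $k\in S_u$ and $k\le a(u)$ holds on an initial segment. We store the three endpoints for each active $k$. By (S1) and (S3), an inactive index is live or closed on the path exactly when it is so at the parent of the first node. New records can thus be initialized top-down.

Ranges are stored by \emph{runs} of consecutive frozen pieces that have a common interval and common bounds on either $y$ or $\xi$. Because $d_u$ is monotone, the intersection of the bounds on $\xi$ over part of a run is determined by the two ends of that part. If there are $O(M)$ runs, sorting their ends together with the key vertices builds the network of Lemma~\ref{l:small} in time $O(M)$.

\emph{Updating.} Compute $a'$ bottom-up over the paths. For each active index $k$, take the lowest node at which $k\le a(u)$, or the free piece at $k$ has positive tension, or a light child has new boundary at least $k$. Then take suffix maxima over $k$. The new closed segment of each index is found by binary search on its gap. The place where Merge removes it follows from these endpoints and from the parent path.

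The newly frozen pieces form $O(M)$ runs, since intervals and tensions change at $O(M)$ places. We store each old frozen chain as a single run, using the intersection of its bounds on $\xi$. This preserves the feasible points of the uncompressed state. Indeed, at an interior vertex of the chain, both $k$ and $j$ (if positive) are closed, and they are inactive at all light children. By (S3) those children have $Y_v=D_v$ at $j$ and $k$, so $\xi$ is constant along the chain at every feasible point.

If the chain has nonzero tension, Freeze fixes $\xi$ at the corresponding end of its interval. If it has tension zero, either all its pieces have tension zero, or both signs occur and $\xi$ is already fixed. So the update takes time $O(M)$ and leaves $O(M)$ runs.

\emph{The last round.} For each light node $v$, round $0$ also needs the first index from $W(v)$ onward that is live at $p(v)$, and whether a later index is closed there. Walk down each path, keeping its live and closed active indices in search trees. For indices beyond these, use the answer already found for the path itself. This takes time $O(N)$.

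The optimal flow of round $0$ gives $Y_v$ for all light $v$, and we compute $A_v$ by \eqref{e:A}. Since $Y_v\le W(v)$, only terms with $kt\le W(v)$ or $it\le W(v)$ matter in the maxima, sums and minima involved. So this takes time $O(1+W(v))$ for each $v$. Lemmas~\ref{l:cover} and~\ref{l:opt} then give an optimal multi-placement.

\emph{Total.} By Lemma~\ref{l:flow}, the network of a round is solved in $MN^{o(1)}$ time. As $\rho\le Q$, the values of $M$ over all rounds sum to $O(Q\log^2N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Sort the sizes, truncate the capacities to $m$, and test whether $R\le D_r$. If $m\le1$, then $Q\le n$ and Lemma~\ref{l:time} applies. Otherwise form the half instance, discard its empty blocks and solve it recursively, obtaining loads $x$. By Lemma~\ref{l:half}, replacing $c(\ell)$ by $\min\{c(\ell),2x(\ell)+1\}$ preserves the optimal aggregate. The new total capacity is at most $n+2\hat\rho$, so Lemma~\ref{l:time} finishes in $(n+\hat\rho)^{1+o(1)}$ time. The recursion visits $O(\log m)$ instances, each with at most $\hat\rho$ replicas.
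\end{proof}

\section{Future Work}\label{s:future}

Optimal multi-block placement in a tree takes almost-linear time regardless of the skew, and the single-block case takes linear time. In our multi-block bound, everything beyond polylogarithmic overhead comes from the minimum-cost flow routine. A direct combinatorial algorithm for the compressed networks would make the method more practical.

The analysis also relies on the lexicographic objective, through the bound of order $1/\theta$ on the size of round $\theta$. We do not know whether $(n+\hat\rho)^{1+o(1)}$ time is possible when each failure domain has its own convex penalty. Finally, if only the optimal aggregate is wanted, the size of the output no longer justifies the term $\hat\rho$, and one may ask for time almost linear in $n+m$.

\appendix
\section{Proof of the Convex Flow Lemma}\label{a:flow}

Theorem~1.1 of \cite{BCK} gives a deterministic algorithm for exact minimum-cost flow with linear costs. On $M$ arcs, with integer demands and capacities bounded by $U$ and integer costs bounded by $C$ in absolute value, it takes $M^{1+o(1)}\log U\log C$ time. The flow may be taken integral by standard rounding. We reduce Lemma~\ref{l:flow} to this theorem by iterative refinement, in the spirit of \cite{AKPS}.

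\begin{proof}[Proof of Lemma~\ref{l:flow}]
In some optimal flow, the arcs that are not at a bound, a breakpoint or zero form a forest. That flow is bounded by $N^{O(1)}$, so we may impose such bounds while searching for an optimum. One linear call gives a feasible integer flow.

For each arc, let $g(z)$ be the change in cost when $z$ is added to its current flow. Let $\tilde g$ interpolate $g$ at those of the points $0,\pm1,\pm2,\pm4,\dots$ that respect the bounds. Then $\tilde g$ is convex, has $O(\log N)$ linear parts, and satisfies $\tilde g\ge g$.

Let $z\ge1$ be an allowed integer, and let $b$ be the largest power of two with $b\le z$. Convexity gives
\[
\frac{\tilde g(z/2)}{z/2}\le\frac{g(b)}b\le\frac{g(z)}z .
\]
So $\tilde g(z/2)\le g(z)/2$, and the same holds for negative $z$ by symmetry. An integer circulation of minimum $\tilde g$-cost is found by one linear call on $O(M\log N)$ arcs. Comparing it with half the difference to an optimal flow shows that adding it at least halves the excess over the optimal cost. That excess is an integer bounded by $N^{O(1)}$, so $O(\log N)$ calls suffice.

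At the optimal flow, admissibility in the original network is a system of $O(M)$ difference constraints. Its least nonnegative solution is the negative of the distance function from an added source in the corresponding constraint graph. Send one unit from that source to every vertex at minimum cost. This flow uses only arcs on shortest paths, so a search through its support recovers the distances.
\end{proof}

\end{document}
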